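\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}
\declaretheorem[name=Observation,sibling=theorem,style=definition]{observation}
\declaretheorem[name=Remark,sibling=theorem,style=definition]{remark}

\DeclareMathOperator{\per}{per}

\title{Short Proofs of the Permanent Process Bound\\ and the Permanental Schur Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laddha and Pittu showed that Gaussian elimination, run with a plus sign in place of its minus sign, bounds the permanent: if a matrix is non-negative or positive semidefinite and no division by zero occurs, then its permanent is at most the product of the pivots. They handle the two classes separately, the first through a permanental Schur inequality. We prove the bound for both classes at once, in a few lines, by expanding a Kronecker power. We also derive the Schur inequality, for non-negative matrices whose leading block has non-zero permanent, from a classical exchange along one alternating path. Finally, for non-negative matrices with unit diagonal, we sharpen their bound on the magnitude of the intermediate entries by writing these entries as determinants.
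\end{abstract}

\section{Introduction}

The permanent differs from the determinant only by signs, yet computing it is \#P-hard \cite{Val79}. Much of its theory therefore concerns estimates. For non-negative matrices these include explicit upper bounds \cite{Bre73,GS14} and randomized and deterministic approximation algorithms \cite{JSV04,DJ26}. For positive semidefinite (PSD) matrices, a parallel line of work gives approximations within a simply exponential factor \cite{AGGS17,AE26}.

Laddha and Pittu \cite{LP25} found an upper bound that applies to both classes and costs no more than Gaussian elimination. Their argument has two branches. The non-negative case is deduced from a permanental version of Schur's formula. That formula rests on a row-uncrossing lemma, proved by one induction when a block of the matrix vanishes and by a second induction, on partial derivatives, in general. The PSD case is treated separately, by expressing the coefficients of a polynomial as squared norms of tensors built from Gram vectors. We are not aware of other proofs of these results.

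This paper gives three short arguments, which are independent of one another and use no result of \cite{LP25}.

\paragraph{Schur's Formula from a Single Exchange.}
Write $B_{i,j}$ for the matrix $B$ without row $i$ and column $j$.

\begin{definition}[Permanental Inverse \cite{LP25}]
If $B$ is square and $\per(B)\neq0$, then $B^*$ is the matrix with entries $(B^*)_{j,i}=\per(B_{i,j})/\per(B)$.
\end{definition}

\begin{restatable}[{\cite[Theorem 1.2]{LP25}}]{theorem}{schurthm}\label{thm:schur}
Suppose that $A=\begin{bmatrix}B&Y\\X^\top&W\end{bmatrix}$ is a non-negative $n\times n$ matrix, where $B$ is $d\times d$ and $\per(B)\ne0$. Then
\[
\per(A)\le\per(B)\cdot\per(W+X^\top B^*Y).
\]
\end{restatable}

We obtain the row-uncrossing lemma in one step, by superimposing two matchings and swapping their edges along a path. This device is classical; see, for example, \cite{JSV04,Kuo04}. Liu and Meng \cite{LM26} use the same exchange for arbitrary sets of unmatched vertices in general graphs, and we claim no novelty for it. Our observation is that Theorem~\ref{thm:schur} follows from it by Laplace expansion. A related Jacobi-type relation over tropical semirings appears in \cite{AGN17}.

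\paragraph{One Proof of the Algorithmic Bound for Both Classes.}
The main result of \cite{LP25} concerns the following procedure.

\begin{algorithm}[H]
\caption{The permanent process of \cite{LP25}}\label{alg:process}
\begin{algorithmic}
\State $A^{(1)}\gets A$
\For{$t=1,\dots,n-1$}
\State $A^{(t+1)}\gets A^{(t)}$
\State $a^{(t+1)}_{i,j}\gets a^{(t)}_{i,j}+a^{(t)}_{i,t}\,a^{(t)}_{t,j}\big/a^{(t)}_{t,t}$ \quad for all $i,j>t$
\EndFor
\State \textbf{return} $A^{(n)}$
\end{algorithmic}
\end{algorithm}

We call $p_t:=a^{(t)}_{t,t}=a^{(n)}_{t,t}$ the $t$-th \emph{pivot}. The process is \emph{defined} if it never divides by zero, that is, if $p_1,\dots,p_{n-1}\ne0$. This assumption is implicit in \cite{LP25}. For non-negative or PSD matrices it holds whenever the diagonal of $A$ is positive.

\begin{restatable}[{\cite[Theorem 1.3]{LP25}}]{theorem}{processthm}\label{thm:process}
If the $n\times n$ matrix $A$ is non-negative or PSD, and the permanent process on $A$ is defined, then
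\[
\per(A)\le p_1p_2\cdots p_n.
\]
\end{restatable}

Our proof needs neither Theorem~\ref{thm:schur} nor a separate computation for PSD matrices. Each step of the process is an instance of a Bernoulli-type inequality, which holds because both classes are closed under Kronecker products. The idea of discarding the terms of order two and higher comes from the PSD argument in \cite[Lemma 4.2]{LP25}. The tensor description of the permanent goes back to Marcus and Newman \cite{MN62}, and expanding a Kronecker power is a standard route to superadditivity inequalities for PSD matrices \cite{BS14,CPZ15}. Combining the two ideas gives the signs of the discarded terms without computing them, for both classes together.

\paragraph{A Sharper Bound on the Entries.}
We also observe that the process is ordinary Gaussian elimination on a matrix with a shifted diagonal. This gives the following estimate in place of the bound $n!\,M^{n+1}(M+1)^{t-1}$, which is proved in \cite[Theorem 5.2]{LP25} by an induction over cycle covers.

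\begin{restatable}{theorem}{growththm}\label{thm:growth}
Let $M\ge1$, and let $A$ be an $n\times n$ matrix with unit diagonal and entries in $[0,M]$. Then, whenever $t\le\min(i,j)$,
\[
a^{(t)}_{i,j}\le t!\,M(M+1)^{t-1}.
\]
\end{restatable}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and records two elementary facts. Sections~\ref{sec:schur}, \ref{sec:process} and~\ref{sec:growth} prove Theorems~\ref{thm:schur}, \ref{thm:process} and~\ref{thm:growth}, respectively. A reader interested only in the main theorem can skip Section~\ref{sec:schur}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Matrices are real unless stated otherwise, and PSD matrices are symmetric. We write $[n]=\{1,\dots,n\}$, and abbreviate $S\cup\{s\}$ and $S\setminus\{s\}$ to $S+s$ and $S-s$. Entries are denoted by lowercase letters. The submatrix of $A$ with rows $S$ and columns $T$ is $A(S,T)$. The empty matrix has permanent $1$.

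\subsection{Bordered Permanents}
\begin{observation}
For a square matrix $C$, column vectors $x,y$ and a scalar $a$,
\begin{equation}\label{eq:border}
\per\begin{bmatrix}a&x^\top\\y&C\end{bmatrix}
=\per\begin{bmatrix}C&y\\x^\top&a\end{bmatrix}
=a\per(C)+\sum_{i,j}y_ix_j\per(C_{i,j}).
\end{equation}
Indeed, each term of the permanent either uses $a$, or uses exactly one $y_i$ and exactly one $x_j$.
\end{observation}

\subsection{Kronecker Products}
If $C^1,\dots,C^m$ are $m\times m$ matrices, then the rows and columns of $C^1\otimes\cdots\otimes C^m$ are indexed by maps $\sigma,\tau:[m]\to[m]$, and its $(\sigma,\tau)$ entry is $\prod_i c^{\,i}_{\sigma(i),\tau(i)}$. A Kronecker product of non-negative matrices is non-negative. A Kronecker product of PSD matrices is PSD, since $(U^\top U)\otimes(V^\top V)=(U\otimes V)^\top(U\otimes V)$.

\section{Schur's Formula for Permanents}\label{sec:schur}

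\schurthm*

\noindent\textbf{Proof strategy.} We show that the permanents of the submatrices containing $B$ satisfy Laplace expansion as an inequality, and then compare with the exact expansion of the right-hand side.

Let $J=[n]\setminus[d]$, and index the rows and columns of $F:=W+X^\top B^*Y$ by $J$. For $S,T\subseteq J$ of equal size, put
\[
P(S,T):=\per A([d]\cup S,\,[d]\cup T).
\]
By \eqref{eq:border} and the definition of $B^*$, we have $P(\{s\},\{t\})=\per(B)\,f_{s,t}$. The next lemma is the row-uncrossing inequality of \cite[Lemma 3.5]{LP25}.

\begin{lemma}[Exchange]\label{lem:exchange}
For every $s\in S$,
\[
P(S,T)\cdot\per(B)\le\sum_{t\in T}P(S-s,T-t)\cdot P(\{s\},\{t\}).
\]
\end{lemma}

\begin{proof}
Join row $i$ to column $j$ by an edge of weight $a_{i,j}$. The left-hand side sums over pairs consisting of a red perfect matching between rows $[d]\cup S$ and columns $[d]\cup T$, and a blue perfect matching between rows $[d]$ and columns $[d]$. An edge in both is drawn twice, and the weight of a pair is the product of its edge weights.

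Each row or column in $[d]$ meets one edge of each color, while each row in $S$ and each column in $T$ meets only a red edge. So the component of row $s$ is a path that leaves rows by red edges and columns by blue edges. Every row on it has a red edge to leave by, so it ends at a column with no blue edge, that is, at some $t\in T$.

Swap the colors on this path. Interior vertices keep one edge of each color, while row $s$ and column $t$ pass from the red matching to the blue one. The result is a pair of the same weight that is counted by $P(S-s,T-t)\cdot P(\{s\},\{t\})$. Swapping again on the component of row $s$ recovers the original pair, so the map is injective. As all weights are non-negative, the inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
We show that $P(S,T)\le\per(B)\per F(S,T)$ by induction on $|S|$; the theorem is the case $S=T=J$. Equality holds for $S=\emptyset$. Otherwise fix $s\in S$ and divide Lemma~\ref{lem:exchange} by $\per(B)>0$. Since $f_{s,t}\ge0$, the inductive hypothesis and Laplace expansion along row $s$ give
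\begin{align*}
P(S,T)&\le\sum_{t\in T}f_{s,t}\,P(S-s,T-t)\\
&\le\per(B)\sum_{t\in T}f_{s,t}\per F(S-s,T-t)=\per(B)\per F(S,T).\qedhere
\end{align*}
\end{proof}

\section{The Permanent Process}\label{sec:process}

\begin{lemma}[Bernoulli's Inequality for Permanents]\label{lem:bernoulli}
If the $m\times m$ matrices $W$ and $Z$ are both non-negative or both PSD, then
\[
\per(W+Z)\ge\per(W)+\sum_{i,j}z_{i,j}\per(W_{i,j}).
\]
\end{lemma}

\begin{proof}
Let $u$ be the $0/1$ vector indicating which maps $[m]\to[m]$ are permutations. For any $m\times m$ matrix $C$,
\[
u^\top C^{\otimes m}u=\sum_{\sigma,\tau\in\mathcal S_m}\prod_{i=1}^m c_{\sigma(i),\tau(i)}=m!\,\per(C).
\]
Take $C=W+\lambda Z$ and multiply out $C^{\otimes m}$. Each term is a power of $\lambda$ times a Kronecker product $K$ of copies of $W$ and $Z$. This $K$ is non-negative or PSD, so $u^\top Ku\ge0$. Hence the polynomial $\varphi(\lambda)=\per(W+\lambda Z)$ has non-negative coefficients, and $\varphi(1)\ge\varphi(0)+\varphi'(0)$. This is the claim, because $\partial\per(W)/\partial w_{i,j}=\per(W_{i,j})$.
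\end{proof}

\processthm*

\begin{proof}
We use induction on $n$, the case $n=1$ being an equality. For $n\geq2$ write
\[
A=\begin{bmatrix}p_1&x^\top\\y&W\end{bmatrix},\qquad Z=\frac{yx^\top}{p_1},
\]
where $p_1>0$. If $A$ is non-negative, so are $W$ and $Z$. If $A$ is PSD, then $x=y$, so $W$ and $Z$ are PSD. By \eqref{eq:border} and Lemma~\ref{lem:bernoulli},
\[
\per(A)=p_1\Big(\per(W)+\sum_{i,j}z_{i,j}\per(W_{i,j})\Big)\le p_1\per(W+Z).
\]
The matrix $W+Z$ is again non-negative or PSD, and the remaining steps of Algorithm~\ref{alg:process} are exactly the permanent process on it. Thus $\per(W+Z)\le p_2\cdots p_n$.
\end{proof}

\begin{remark}
The same proof covers complex Hermitian PSD matrices: there $x=\bar y$, so $Z$ is Hermitian PSD, and $u$ is real. Also, for PSD input one may skip any step with a zero pivot. The pivot row of the remaining block is then zero, so that block has permanent zero and the inductive step is trivial.
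\end{remark}

\section{Growth of the Entries}\label{sec:growth}

Subtracting $2p_s$ from the pivot $p_s$ reverses its sign, and this turns the minus sign of Gaussian elimination into the plus sign of Algorithm~\ref{alg:process}.

\growththm*

\begin{proof}
Entries never decrease during the process, so $p_s\ge1$ for all $s$. Let $G$ be the $t\times t$ matrix obtained from $A([t-1]+i,\,[t-1]+j)$ by subtracting $2p_s$ from the $(s,s)$ entry for each $s<t$. Its rows and columns keep their labels from $A$.

Run ordinary Gaussian elimination on $G$. We claim that at the start of step $s$, the remaining block agrees with $A^{(s)}$ apart from these subtractions. This is true for $s=1$. If it is true for some $s<t$, then the pivot is $p_s-2p_s=-p_s$. Step $s$ therefore adds
\[
-\frac{a^{(s)}_{q,s}\,a^{(s)}_{s,r}}{-p_s}=\frac{a^{(s)}_{q,s}\,a^{(s)}_{s,r}}{p_s}
\]
to each entry $(q,r)$ with $q,r>s$, just as Algorithm~\ref{alg:process} does. This proves the claim, and hence
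\[
\det(G)=(-p_1)\cdots(-p_{t-1})\cdot a^{(t)}_{i,j}.
\]

Now divide row $s$ of $G$ by $-p_s$ for each $s<t$. The new matrix has determinant $a^{(t)}_{i,j}$. In row $s<t$, its diagonal entry is $2-1/p_s\in[1,2)$ and its other entries have absolute value at most $M$; all of these are at most $M+1$ in absolute value. Its last row has entries in $[0,M]$. So each of the $t!$ terms of its determinant has absolute value at most $M(M+1)^{t-1}$.
\end{proof}

\subsection{Discussion and Open Questions}

Theorem~\ref{thm:process} has a single proof for both classes, but Theorem~\ref{thm:schur} is false for PSD matrices already when $d=2$. Take the Gram matrix of the vectors $(1,2)$, $(1,-2)$, $(1,0)$, $(1,0)$. Then $B=\left[\begin{smallmatrix}5&-3\\-3&5\end{smallmatrix}\right]$, and $X$, $Y$, $W$ are all-ones matrices. Here $\per(B)=34$ and every entry of $W+X^\top B^*Y$ equals $19/17$, so
\[
\per(A)=88>\frac{1444}{17}=\per(B)\cdot\per(W+X^\top B^*Y).
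\]
It would be interesting to find a natural block inequality for PSD matrices whose case $d=1$ is one step of the process.

Theorem~\ref{thm:growth}, like the estimate it improves, controls the magnitude of the entries. It does not control their denominators in exact rational arithmetic, and we leave the growth of those open.

\end{document}
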